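\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\bbf}{\mathbf{f}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Imean}{I_F^{\text{mean}}}
\newcommand{\Icov}{I_F^{\text{cov}}}
\newcommand{\Imin}{I_F^{\text{min}}}
\DeclareMathOperator{\Tr}{Tr}

\title{Stimulus-dependent correlations and\\ the least informative population code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

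\begin{abstract}
Population recordings are commonly summarized by the mean and covariance of the response at each stimulus. We ask how much Fisher information these two functions guarantee. We consider a circular stimulus and continuously differentiable statistics with nonsingular covariance. We give a formula for the least peak information over all real-valued response distributions. It is accurate up to a factor that grows as the squared logarithm of the rate of change of the covariance, and this factor is sharp. The formula measures the overlap of noise ellipsoids along arcs of stimuli, and it can far exceed the linear Fisher information. For instance, differential correlations on a well-conditioned background make the linear information saturate. Yet if the mean response is smooth and uniformly curved, the guaranteed information of $N$ cells grows as $\sqrt N$. For shifted tuning curves whose first two harmonics are nonzero, an explicit decoder then achieves the minimax order of mean squared error, $N^{-1/3}$. In contrast, smooth shifted tuning with positive product-form correlations and exponential spatial decay can be reproduced exactly by a population with bounded information.
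\end{abstract}

\section{Introduction}

Whether correlated variability limits the accuracy of a large neural population has been debated since the recordings of~\cite{zohary}. Most of the theory starts from the tuning curves $\bbf(\theta)$ and the covariance $\bQ(\theta)$ of the response to a stimulus $\theta$~\cite{abbott,sompolinsky,shamir}. Josi\'c, Shea-Brown, Doiron and de la Rocha~\cite{josic} allowed the correlation coefficients themselves to vary with $\theta$. They distinguished two effects. \emph{Correlation shaping} changes the information available from other features of the response, notably the linear Fisher information $\Imean=\bbf'^T\bQ^{-1}\bbf'$. \emph{Correlation coding} enters a second term, $\Icov$, which they found to dominate in large populations with spatially decaying correlations.

As they note, $\Imean$ is meaningful for any response distribution, whereas their $\Icov$ requires a Gaussian one. This leaves a basic question open. \emph{If only $\bbf(\theta)$ and $\bQ(\theta)$ are known, how much information must the population carry?}

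Later work has largely relied on $\Imean$. It is a lower bound for every distribution~\cite{stein,zachariah}, and a Gaussian attains it when $\bQ$ is constant~\cite{stoica}. Moreno-Bote et al.~\cite{moreno} showed that it saturates in the presence of \emph{differential correlations}, that is, a component $\epsilon\bbf'\bbf'^T$ of the covariance. These are now widely called information-limiting and are sought in data~\cite{kafashan}. Unbounded growth of information in phenomenological models has meanwhile been criticized, because a circuit cannot hold more information than its input~\cite{kanitscheider,yang}.

When $\bQ$ varies, the Gaussian need not be least informative. Delmas and Abeida~\cite{delmas} recently analyzed this within location--scale and elliptical families. For two distributions on the line, the least Hellinger distance compatible with given means and variances is known exactly~\cite{nishiyama}. Minimizing Shannon information subject to measured statistics was proposed in~\cite{globerson}. To our knowledge, the least Fisher information compatible with a mean and covariance prescribed over a continuum of stimuli has not been characterized.

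We characterize it here, up to a sharp logarithmic factor. At any one stimulus the information can be brought arbitrarily close to $\Imean$. When the covariance varies, however, this cannot in general be done at all stimuli at once. Stimulus dependence can therefore force information on a population that no choice of higher-order correlations removes. Differential correlations are themselves an example.

Section~\ref{S:setup} defines the problem, and Section~\ref{S:general} states the main theorem for populations of any size. Section~\ref{S:lowrank} gives exact growth exponents for nondegenerate low-rank correlations, together with a decoder. Section~\ref{S:decay} shows what saturation requires of the covariance spectrum in shift-invariant populations, and treats the spatially decaying model of~\cite{josic}. The proofs are in the appendices.

\section{Setup}\label{S:setup}

\paragraph{Response statistics}
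The stimulus $\theta$ lies on a circle of length $2\pi$, and the response of $N$ neurons is a vector $\br\in\mathbb R^N$. We are given a nonconstant mean $\bbf(\theta)$ and a positive definite covariance $\bQ(\theta)$, both continuously differentiable. A \emph{realization} is any family of distributions $P_\theta$ on $\mathbb R^N$ with this mean and covariance at every $\theta$. We write $\preceq$ for the positive semidefinite order and $|\cdot|$ for the Euclidean norm, and set
\[
\|\bx\|_\theta=\big(\bx^T\bQ(\theta)^{-1}\bx\big)^{1/2},
\qquad
\kappa=\max_\theta\big\|\bQ^{-1/2}\bQ'\bQ^{-1/2}\big\|_{\rm op}.
\]
Note that $\|\bx\|_\theta\le R$ if and only if $\bx\bx^T\preceq R^2\bQ(\theta)$.

We speak of \emph{shifted tuning} when $f_i(\theta)=f(\theta-\phi_i)$, where $\phi_i=2\pi i/N$ and $f$ is a fixed, smooth, nonconstant periodic function. Smooth means $C^\infty$. Fourier coefficients are defined by $f(\phi)=\sum_n\hat f_ne^{\ii n\phi}$. The letters $c,C$ denote positive constants that do not depend on $N$ or $\theta$.

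\paragraph{Fisher information}
Let $p_\theta$ be the density of $P_\theta$ with respect to a fixed measure $\mu$, and let $\psi_\theta=\sqrt{p_\theta}$. The Fisher information is
\[
I_F(\theta)=4\,\|\partial_\theta\psi_\theta\|^2_{L^2(\mu)} .
\]
This form covers discrete, continuous and mixed responses. On an arc where the family cannot be represented by an absolutely continuous curve $\psi_\theta$ in $L^2(\mu)$, we take the information to be infinite.

We use three standard facts. Processing a response cannot increase $I_F$. The information in a pair of variables is that of the first plus the average conditional information of the second. For the Gaussian realization, $I_F=\Imean+\Icov$, where
\[
\Imean=\|\bbf'\|_\theta^2,\qquad \Icov=\tfrac12\Tr\big[(\bQ'\bQ^{-1})^2\big].
\]
Our object of study is
\[
\Imin=\inf_{\text{realizations}}\ \operatorname*{ess\,sup}_\theta I_F(\theta).
\]
A decoder is a measurable function $\hat\theta(\br)$, and its error is measured by distance on the circle.

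\paragraph{Arc information}
For a closed arc $A$ of length $0<|A|\le2\pi$, let
\[
R(A)=\min_{\by\in\mathbb R^N}\ \max_{\theta\in A}\ \|\by-\bbf(\theta)\|_\theta .
\]
Thus $R(A)$ is the least factor by which the noise ellipsoids of the stimuli in $A$ must be scaled in order to share a point. Finding it is a convex problem. We define the \emph{arc information} as
\begin{equation}\label{E:J}
J=\sup_A\ \frac{4}{|A|^2}\,\frac{R(A)^2}{1+R(A)^2}.
\end{equation}
As $A$ shrinks to $\theta$, the ratio $2R(A)/|A|$ tends to $\|\bbf'(\theta)\|_\theta$. Hence $J\ge\max_\theta\Imean$. Taking $\by$ to be the mean response at the midpoint of $A$ shows that $J$ is finite, and that $J=\max_\theta \Imean$ when $\bQ$ is constant. Any excess is therefore due to the stimulus dependence of $\bQ$.

\section{The case of arbitrary tuning and correlations}\label{S:general}

Our main result needs no symmetry and no limit in $N$.

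\begin{theorem}\label{T:main}
There are absolute constants $c,C>0$ such that the following hold for all $N$ and all $\bbf,\bQ$ as in Section~\ref{S:setup}.
\begin{enumerate}
\item[(a)] For every realization and every arc $A$,
\[
\int_A\sqrt{I_F(\theta)}\,d\theta\ \ge\ \frac{2R(A)}{\sqrt{1+R(A)^2}} .
\]
\item[(b)] The least information satisfies
\begin{equation}\label{E:main}
J\ \le\ \Imin\ \le\ C\,J\log^2\!\big(2+\kappa/\sqrt J\,\big).
\end{equation}
\item[(c)] There is a realization for which every decoder has mean squared error at least $c/(1+J)$, when $\theta$ is uniformly distributed.
\end{enumerate}
\end{theorem}

On infinitesimal arcs, part (a) reduces to the classical inequality $I_F\ge\Imean$. On finite arcs it reflects a constraint that the classical inequality misses. If the information along $A$ is small, then all the distributions $P_\theta$, $\theta\in A$, are close to a single distribution. The mean of that distribution must lie in all of their noise ellipsoids.

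The upper bound shows that this is essentially the only constraint. We use the points that attain $R(A)$ as codewords. The population emits a codeword for a coarse arc containing $\theta$, and the resulting bias is removed by rare corrections from finer arcs.

The logarithm is mild in typical models. If $\bQ\succeq c\,\Id$ and the entries of $\bQ'$ are bounded, then $\kappa\le CN$. Provided $J\ge c$, the two sides of Eq.~\eqref{E:main} then differ by at most a factor of order $\log^2N$. In general neither the logarithm nor its exponent can be removed.

\begin{theorem}\label{T:sharp}
For every sufficiently large integer $L$ there are smooth $\bbf,\bQ$, with $N=2L$, such that
\[
\Imean\equiv1,\qquad 1\le J\le17,\qquad \log(2+\kappa)\le CL,\qquad \Imin\ge L^2/500 .
\]
\end{theorem}

\noindent{\bf Summary of Sec.~\ref{S:general}:} For a sequence of growing populations, Theorem~\ref{T:main} gives an alternative with no logarithmic gap. If $J$ is unbounded, then the Fisher information is unbounded for every choice of response distributions. If $J$ is bounded, then for some choice the error of every decoder stays bounded away from zero.

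\section{Large populations with low-rank correlations}\label{S:lowrank}

We next consider covariances
\begin{equation}\label{E:lowrank}
\bQ(\theta)=\bQ_0(\theta)+\bU(\theta)\bU(\theta)^T,
\end{equation}
where $\bU$ has a fixed number $k$ of columns. The product model $\rho_{i,j}=s_is_j$ of~\cite{josic}, with variances $v_i$, is the case $k=1$, $U_i=s_i\sqrt{v_i}$, $\bQ_0=\operatorname{diag}(v_i(1-s_i^2))$. Differential correlations are the case $\bU=\sqrt\epsilon\,\bbf'$.

The growth of information is decided by the first derivative of $\bbf$ that escapes the shared noise. We assume that there are an integer $m\ge1$ and a constant $\Lambda$ such that, for every $\theta$:
\begin{enumerate}
\item[(i)] $\Lambda^{-1}\Id\preceq\bQ_0\preceq\Lambda\,\Id$;
\item[(ii)] the entries of $\bbf$ and $\bU$ are smooth, and they and their first $2m$ derivatives are bounded by $\Lambda$;
\item[(iii)] $\bbf',\dots,\bbf^{(m-1)}$ lie in the range of $\bU$, and all $k+1$ singular values of $[\bU,\bbf^{(m)}]$ are at least $\sqrt N/\Lambda$.
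\end{enumerate}
The tuning curves may differ from cell to cell.

\begin{theorem}\label{T:lowrank}
Under (i)--(iii),
\[
cN^{1/m}\le J\le\Imin\le CN^{1/m},
\]
with constants depending only on $k,m,\Lambda$. In every realization, the average of $I_F$ over each arc of length $N^{-1/(2m)}$ is at least $cN^{1/m}$. If $m\ge2$, then nevertheless $\Imean\le C$.
\end{theorem}

Suppose that the tuning is shifted and that the columns of $\bU$ are shifted copies of linearly independent smooth functions $u_1,\dots,u_k$. Let $m$ be the first positive order for which $f^{(m)}$ lies outside their span. Convergence of Riemann sums then gives (iii) for large $N$. If $f$ is not a trigonometric polynomial, its derivatives are linearly independent, so $m\le k+1$. For such tuning, and a background satisfying (i), no fixed number of shared modes can limit information.

\paragraph{Differential correlations}
With shifted tuning, the product model has $m=1$ unless $s\sqrt v$ is proportional to $f'$. In particular $m=1$ for the even functions used in~\cite{josic}. The exceptional case is that of differential correlations, and it has $m=2$, since $f''$ is never proportional to $f'$. Thus
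\[
\bQ=\bQ_0+\epsilon\,\bbf'\bbf'^T
\qquad\text{gives}\qquad
\Imean\le1/\epsilon
\quad\text{but}\quad
c\sqrt N\le\Imin\le C\sqrt N .
\]
The exponent has a geometric explanation. Each noise ellipsoid is a needle of width $O(1)$ along a tangent to the curve $\bbf$. Over an arc of length $\tau$ the curve bends by an amount of order $\sqrt N\tau^2$. The needles therefore cease to share a point once $\tau$ exceeds a multiple of $N^{-1/4}$.

\paragraph{Reading out the information}
Large Fisher information need not allow accurate decoding on single trials. In this example accurate decoding is possible, and two population vectors suffice. For shifted tuning with $\hat f_1\hat f_2\ne0$, define
\begin{equation}\label{E:decoder}
z_n=\frac1{N\hat f_n}\sum_{j=1}^Nr_je^{\ii n\phi_j}\quad(n=1,2),
\qquad
\hat\theta=\arg z_1+\arctan\sqrt[3]{\tfrac12\operatorname{Im}\big(z_2\bar z_1^{\,2}\big)},
\end{equation}
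with the real cube root and $\arg0=0$. The first term is the usual population vector estimate. The second subtracts an estimate of the shared fluctuation on that trial.

\begin{theorem}\label{T:decoder}
Assume shifted tuning with $\hat f_1\hat f_2\neq0$. Let $\bQ=\bQ_0+\epsilon\bbf'\bbf'^T$, where $\epsilon>0$ is fixed and $\bQ_0$ satisfies (i), and let $N$ be large. Then the decoder~\eqref{E:decoder} has mean squared error at most $CN^{-1/3}$, for every realization and every $\theta$. There is also a realization for which every decoder has mean squared error at least $cN^{-1/3}$, when $\theta$ is uniformly distributed.
\end{theorem}

The decoder uses neither $\epsilon$ nor $\bQ_0$, and its guarantee needs no moments beyond the second.

\paragraph{Remark 1:}
These results are consistent with~\cite{moreno}, whose criterion concerns $\Imean$. Noise added to the stimulus does limit all information, and it produces differential correlations to first order. Theorems~\ref{T:lowrank} and~\ref{T:decoder} show that the higher-order terms cannot be dropped. Without them, no response distribution retains the limit.

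\section{Large populations with spatial correlation decay}\label{S:decay}

We now allow shared variability of unbounded rank. Assume shifted tuning and
\begin{equation}\label{E:kernel}
Q_{i,j}(\theta)=\delta_{i,j}\,d(\theta-\phi_i)+K(\theta-\phi_i,\theta-\phi_j),
\end{equation}
where $d>0$ is continuous and $K$ is a continuous positive semidefinite kernel. Both are independent of $N$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$ on $L^2(d\phi/2\pi)$.

\paragraph{The spectrum required for saturation}
A bound on $\Imean$ can be achieved with one nonzero eigenvalue. A bound on the full information constrains all of them.

\begin{theorem}\label{T:spectrum}
Suppose that $f$ is not a trigonometric polynomial, and let $I_0\ge1$. If $\Imin\le I_0$ for infinitely many $N$, then
\[
\lambda_k\ge c_k\,I_0^{-k}\qquad\text{for every }k\ge1,
\]
where $c_k>0$ depends only on $k$, $f$ and an upper bound for $K(\phi,\phi)$. The exponents are sharp. For each $I_0\ge1$ there is a model of the form~\eqref{E:kernel}, with $K$ bounded independently of $I_0$, such that $\Imin\le I_0$ for all $N$ and $\lambda_k\le C_kI_0^{-k}$ for all $k$. Here $C_k$ depends only on $k$ and $f$.
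\end{theorem}

\paragraph{Correlation coding under exponential decay}
The model studied numerically in~\cite[Section~5]{josic} has variances $v(\theta-\phi_i)$ and correlations
\begin{equation}\label{E:decay}
\rho_{i,j}(\theta)=s(\theta-\phi_i)\,s(\theta-\phi_j)\,\gamma\, e^{-|\phi_i-\phi_j|/\alpha},\qquad i\ne j,
\end{equation}
where $\gamma,\alpha>0$ and distance is measured on the circle. This is Eq.~\eqref{E:kernel} with $d=v(1-\gamma s^2)$.

\begin{theorem}\label{T:decay}
Assume shifted tuning and Eq.~\eqref{E:decay}, with $v$ and $s$ smooth and positive and $\gamma s^2<1$.
\begin{enumerate}
\item[(a)] In the Gaussian realization, $\Imean\le C$ and
$\displaystyle \lim_{N\to\infty}\frac{\Icov}{N}=\frac1{4\pi}\int_0^{2\pi}\Big(\frac{d'(\phi)}{d(\phi)}\Big)^2d\phi$.
\item[(b)] There is $\beta>0$, independent of $N$, and a realization of the same statistics with $I_F\le\beta^{-2}$. In it the response depends on the stimulus only through $\theta+\zeta$, where $\zeta$ is Laplace noise of scale $\beta$, and is Gaussian given $\theta+\zeta$.
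\end{enumerate}
\end{theorem}

Part (a) gives the slope of the growth found in~\cite{josic}; for stimulus-independent correlations compare~\cite{shamir}. Part (b) shows that this growth is not implied by the means and covariances. Every mean, variance and correlation coefficient can be kept, at every stimulus, while the information saturates.

\paragraph{Remark 2:}
Our lower bounds apply in particular to spike counts. The constructions use real-valued responses, and those for Theorems~\ref{T:main}(b) and~\ref{T:lowrank} include rare large excursions. Restricting the range of the responses can raise the minimum. For example, take differential correlations satisfying (i)--(iii) with $m=2$ and $\|\bQ_0'\|_{\rm op}\le C$. Then, for large $N$, any realization with $0\le r_i\le M$ has $I_F\ge cN/M^2$ almost everywhere (Appendix~\ref{A:lowrank}).

\section{Discussion}

The linear Fisher information and the Gaussian formula can both misjudge what pairwise statistics imply. With differential correlations the linear information saturates, although every compatible population has unbounded information. With exponential spatial decay the Gaussian information can grow linearly, although a compatible population has bounded information. The arc information gives the correct order in both cases.

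This refines the distinction between shaping and coding drawn in~\cite{josic}. Changes in correlation guarantee no information by themselves, since $R(A)=0$ on any arc where the mean is constant. They matter when they prevent the noise ellipsoids from sharing a point as the mean moves. This effect is a form of correlation shaping that involves a whole arc of stimuli.

The results also suggest how saturation could be tested. Finding a component of the noise along $\bbf'$ is not sufficient. Under the assumptions of Theorem~\ref{T:spectrum}, a limit on information requires a whole sequence of shared modes, each with a minimum strength. Moreover, Theorem~\ref{T:main}(a) remains true if $R(A)$ is computed from finitely many stimuli in $A$, or from an upper bound on the covariance, since both changes can only decrease it. Characterizing the least information for bounded spike counts, and for stimuli with several dimensions, remains open.

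\appendix

\section{Lower bounds}

\paragraph{Proof of Theorem~\ref{T:main}(a)}
We construct one distribution that is close to every $P_\theta$, $\theta\in A$, and apply the Cauchy--Schwarz argument of~\cite{chapman}. The construction is suggested by the Shisha--Mond bound on the difference between arithmetic and harmonic means~\cite{shisha}.

Let $\ell=\frac12\int_A\sqrt{I_F}\,d\theta$. We must show that $R(A)^2/(1+R(A)^2)\le\ell^2$, so we may assume $\ell<1$. By Fubini's theorem we can choose versions with
$\psi_\theta(\br)=\psi_{\theta_0}(\br)+\int_{\theta_0}^\theta\partial_t\psi_t(\br)\,dt$.
For almost every $\br$ these are continuous and nonnegative in $\theta$. Let $\psi_+(\br)$ and $\psi_-(\br)$ be their maximum and minimum over $A$. By Minkowski's inequality,
\[
\|\psi_+-\psi_-\|_{L^2(\mu)}\le\int_A\|\partial_t\psi_t\|_{L^2(\mu)}\,dt=\ell .
\]
Put $g=\psi_+\psi_-$ and $Z=\int g\,d\mu$, and fix $\theta\in A$. Where $p_\theta=0$ we have $g=0$. Elsewhere both $g/\psi_\theta$ and $\psi_\theta$ lie in $[\psi_-,\psi_+]$. Hence $h=g/p_\theta$ satisfies
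\[
\E_\theta h=Z,\qquad \E_\theta(h-1)^2\le\int(\psi_+-\psi_-)^2d\mu\le\ell^2 .
\]
It follows that $Z>0$ and $\operatorname{Var}_\theta h\le\ell^2-(1-Z)^2$.

The vector $\by=Z^{-1}\int\br\,g\,d\mu$ does not depend on $\theta$. For every $\bw$ it satisfies
$\bw\cdot(\by-\bbf(\theta))=Z^{-1}\operatorname{Cov}_\theta(\bw\cdot\br,h)$. By the Cauchy--Schwarz inequality,
\[
\|\by-\bbf(\theta)\|_\theta^2\le\frac{\ell^2-(1-Z)^2}{Z^2}\le\frac{\ell^2}{1-\ell^2},
\]
since the middle expression is largest at $Z=1-\ell^2$. This holds for all $\theta\in A$, which proves (a). The inequality $\Imin\ge J$ follows. \qed

\medskip
To bound $R(A)$ from below we use linear readouts that vary with the stimulus.

\begin{lemma}\label{L:readout}
Let $m\ge1$, let $\bbf$ and $\bw$ be $C^m$ on $A$, and put $b=\bw^{(m)}\cdot\bbf-(\bw\cdot\bbf)^{(m)}$. Then
\[
\min_A|b|\le R(A)\left[\max_A\big(\bw^{(m)T}\bQ\bw^{(m)}\big)^{1/2}+\Big(\frac{2m}{|A|}\Big)^m\max_A\big(\bw^T\bQ\bw\big)^{1/2}\right].
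\]
\end{lemma}

\begin{proof}
Let $\by$ attain $R(A)$ and set $z=\bw\cdot(\by-\bbf)$. Then $|z|\le R(A)(\bw^T\bQ\bw)^{1/2}$ and
$z^{(m)}=\bw^{(m)}\cdot(\by-\bbf)+b$. The mean value theorem for the $m$th finite difference, with step $|A|/m$, gives a point where $|z^{(m)}|\le(2m/|A|)^m\max_A|z|$. At that point we have $|b|\le|z^{(m)}|+R(A)(\bw^{(m)T}\bQ\bw^{(m)})^{1/2}$.
\end{proof}

\section{Construction of populations with little information}\label{A:upper}

It is enough to build a response whose covariance is too small. Rare events can supply the remainder, as in the two-point problem~\cite{nishiyama}.

\begin{lemma}\label{L:fill}
Let $X$ have mean $\bbf$ and a continuously differentiable covariance $\bS\prec\bQ$. Given $\theta$, independently draw $Z\sim\mathcal N(0,\bQ-\bS)$ and a Bernoulli variable $B$ with mean $\eta\in(0,1)$. Then $\br=X+\eta^{-1/2}BZ$ is a realization. Its information exceeds that of $X$ by at most $\eta C_*$, where $C_*<\infty$ does not depend on $\eta$ or $\theta$.
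\end{lemma}

\begin{proof}
The moments are immediate. The response is a function of $(X,B,BZ)$. The pair $(B,BZ)$ has information $\frac\eta2\Tr[((\bQ-\bS)'(\bQ-\bS)^{-1})^2]$, which is continuous in $\theta$.
\end{proof}

Letting $\eta\to0$ shows that $\Imin$ is at most the peak information of $X$. The lemma also justifies a statement in the introduction. Take $X$ Gaussian, with $\bS$ equal to the constant matrix $(1-\delta)\bQ(\theta_0)$ near $\theta_0$. Then $I_F(\theta_0)$ approaches $\Imean(\theta_0)$ as first $\eta$ and then $\delta$ tends to zero.

\paragraph{Random grid points}
Let $h_j=2\pi2^{-j}$. For $j\ge1$ write $\theta=t+x$, where $t$ is a multiple of $h_j$ and $0\le x<h_j$. Define
\[
T_j=\begin{cases}t&\text{with probability }\cos^2(\pi x/2h_j),\\ t+h_j&\text{with probability }\sin^2(\pi x/2h_j).\end{cases}
\]
Then $T_j$ lies within $h_j$ of $\theta$, and the probability of each grid point is $C^1$ in $\theta$. The information in $T_j$ is $\pi^2/h_j^2$ almost everywhere. We also set $T_0\equiv0$, which carries no information.

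\paragraph{Proof of the upper bound in Theorem~\ref{T:main}(b)}
The bias correction below is the randomized telescoping sum of~\cite{mcleish,rhee}, with Fisher information in the role of computational cost.

\emph{Codewords.} Put $\delta_j=2h_j\sqrt J$, and let $a$ be the least $j\ge0$ with $\delta_j\le1/4$. For $j\ge a$, the stimuli within $h_j$ of a grid point $t$ form an arc $A$ of length at most $2h_j$. By Eq.~\eqref{E:J}, $R(A)^2/(1+R(A)^2)\le\delta_j^2/4$, so $R(A)\le\delta_j$. Let $\by_{j,t}$ attain $R(A)$.

Let $n$ be the least positive integer with $\kappa h_{a+n}\le\log2$, and put $q=a+n$. Since $h_a\le1/(8\sqrt J)$, we have $n\le C\log(2+\kappa/\sqrt J)$. For each fixed $\bw\ne0$ we have $|\partial_\theta\log\bw^T\bQ\bw|\le\kappa$, so
\[
\tfrac12\bQ(\theta)\preceq\bQ(T_q)\preceq2\bQ(\theta).
\]
Set $Y_j=\by_{j,T_j}$ for $a\le j<q$. Given $T_q$, draw $Y_q\sim\mathcal N\big(\bbf(\theta),\frac12\delta_q^2\bQ(T_q)\big)$. Then $\E Y_q=\bbf$, and for $a\le j\le q$,
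\begin{equation}\label{E:level}
\E\,(Y_j-\bbf)(Y_j-\bbf)^T\preceq\delta_j^2\bQ,
\qquad
I_F[Y_j]\le44J/\delta_j^2 .
\end{equation}
Indeed, $T_j$ contributes information at most $4\pi^2J/\delta_j^2$. At level $q$ the Gaussian adds at most $4\Imean/\delta_q^2\le4J/\delta_q^2$. Moreover $I_F[Y_a]\le256\pi^2J$, because either $a=0$ or $\delta_a>1/8$.

\emph{Removing the bias.} Let $\tilde Y_j$ be copies of the $Y_j$, and let $B_j$ be Bernoulli variables with means $\eta_j=\min(1,36n\delta_j^2)$. Take all of these variables to be independent given $\theta$, and set
\[
X=Y_a+\sum_{j=a+1}^{q}\frac{B_j}{\eta_j}\,\big(Y_j-\tilde Y_{j-1}\big).
\]
The expectations telescope, so $\E X=\bbf$. Suppose $\bw^T\bQ\bw=1$. By Eq.~\eqref{E:level}, the second moment of $\bw\cdot(Y_j-\tilde Y_{j-1})$ is at most $(\delta_j+\delta_{j-1})^2=9\delta_j^2$. Therefore
\[
\operatorname{Var}(\bw\cdot X)\le\delta_a^2+\sum_{j=a+1}^q\frac{9\delta_j^2}{\eta_j}
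\le\delta_a^2+\sum_{j=a+1}^q\Big(9\delta_j^2+\frac1{4n}\Big)\le4\delta_a^2+\frac14\le\frac12 .
\]
Thus the covariance of $X$, which is $C^1$ in $\theta$, is at most $\bQ/2$.

To form $X$, the pair $(Y_j,\tilde Y_{j-1})$ needs to be observed only when $B_j=1$. Hence
\[
I_F[X]\le256\pi^2J+\sum_{j=a+1}^q\eta_j\,\frac{55J}{\delta_j^2}\le(256\pi^2+1980\,n^2)\,J .
\]
Lemma~\ref{L:fill} completes the proof. \qed

\paragraph{Proof of Theorem~\ref{T:main}(c)}
Let $\mathbf e=\E Y_a-\bbf$ and $\bS=\E(Y_a-\bbf)(Y_a-\bbf)^T$, so that $\mathbf e\mathbf e^T\preceq\bS\preceq\bQ/16$. With probability $1/2$ emit $Y_a$. Otherwise emit a sample from $\mathcal N(\bbf-\mathbf e,\,2\bQ-\bS-\mathbf e\mathbf e^T)$. This mixture has mean $\bbf$ and covariance $\bQ$.

Whatever the stimulus, with probability at least $1/2$ the response is one of $2^a\le C\sqrt{1+J}$ fixed vectors. A decoder maps these to at most $2^a$ points on the circle. The mean squared distance from a uniform $\theta$ to such a set is at least $c\,4^{-a}$. \qed

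\section{Sharpness of the logarithmic factor}

We prove Theorem~\ref{T:sharp}. Identify $\mathbb R^{2L}$ with $\mathbb C^L$, keeping the real inner product. Let $\omega=16^L$, and for $1\le j\le L$ set
\[
f_j=2^{-j}e^{\ii2^j\theta},\qquad w_j=\cos(j\omega\theta)\,e^{\ii2^j\theta},\qquad \bQ^{-1}=L^{-1}\Id+\bw\bw^T .
\]

\paragraph{Bounds on $J$ and $\kappa$}
Since $|\bbf'|^2=L$ and $\bw\cdot\bbf'=0$, we have $\Imean\equiv1$. If $|t-\theta|=\tau$, then $|\bbf(t)-\bbf(\theta)|^2\le L\tau^2$ and
\[
|\bw(\theta)\cdot(\bbf(t)-\bbf(\theta))|\le\sum_j2^{-j}(1-\cos2^j\tau)\le\sum_j\min(2^{1-j},2^{j-1}\tau^2)\le4\tau .
\]
So $R(A)\le\sqrt{17}\,|A|/2$ and $J\le17$. Also $\bQ\preceq L\,\Id$ and $\bw^T\bQ\bw\le1$. These give
$\kappa\le2|\bQ^{1/2}\bw|\,|\bQ^{1/2}\bw'|\le2L(L\omega+2^L)$.

\paragraph{The scales share one variance budget}
Consider a realization with peak information $I_0$. We may assume $I_0\le L^2$. Write $\langle\cdot\rangle$ for the average over $\theta$. Put $M=6L^22^L$ and
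\[
x_j(\theta,\br)=\operatorname{Re}\big(\bar r_je^{\ii2^j\theta}\big)\,1_{\{|\br|\le M\}} .
\]
Since $\E_\theta|\br|^2\le3L^2$, truncation changes the mean by at most $2^{-L-1}$. Hence
\begin{equation}\label{E:meanx}
\E_\theta x_j\ge2^{-j-1}.
\end{equation}
Since $|\bw\cdot\bbf|\le1$, we also have
\[
\sum_{j,l}\cos(j\omega\theta)\cos(l\omega\theta)\,\E_\theta[x_jx_l]\le\E_\theta(\bw\cdot\br)^2\le2 .
\]
Now $\|p_\theta-p_t\|_{L^1}\le\sqrt{I_0}\,|\theta-t|$, so $\E_\theta[x_jx_l]$ has Lipschitz constant at most $M^2(L+2^{L+1})$. The function $\cos(j\omega\theta)\cos(l\omega\theta)-\frac12\delta_{j,l}$ has a periodic antiderivative bounded by $1/\omega$. We average over $\theta$ and integrate by parts. The total error is at most $L^2M^2(L+2^{L+1})/\omega$, which is below $1/2$ for large $L$. Thus
\begin{equation}\label{E:budget}
\sum_j\langle\E_\theta x_j^2\rangle\le5 .
\end{equation}

\paragraph{Each scale requires information}
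Fix $\br$ with $|\br|\le M$ and regard $\psi=\psi_\theta(\br)$ as a function of $\theta$. Write $\|\psi\|^2=\langle\psi^2\rangle$ and $H_j^2=\sum_{|n|\ge2^{j-1}}|\hat\psi_n|^2$. We claim that
\begin{equation}\label{E:claim}
|\langle\psi^2x_j\rangle|\le4H_j\|\psi x_j\| .
\end{equation}
If $H_j\ge\|\psi\|/4$, this follows from the Cauchy--Schwarz inequality. Suppose instead that $H_j<\|\psi\|/4$. For $|n|\ge2^j$, each term of $\sum_k\hat\psi_k\hat\psi_{n-k}$ has an index of modulus at least $2^{j-1}$. The $n$th Fourier coefficient of $\psi^2$ therefore has modulus at most $2H_j\|\psi\|$. Applying this at frequencies $2^j$ and $2^{j+1}$ gives
\[
|\langle\psi^2x_j\rangle|\le2|r_j|H_j\|\psi\|,
\qquad
\|\psi x_j\|^2\ge\tfrac12|r_j|^2\big(\|\psi\|^2-2H_j\|\psi\|\big)\ge\tfrac14|r_j|^2\|\psi\|^2 .
\]
These two inequalities prove Eq.~\eqref{E:claim}.

By Parseval's identity, $\sum_j4^jH_j^2\le\frac{16}3\|\partial_\theta\psi\|^2$. The $\mu$-integral of the right side is at most $\frac43I_0$. Combining Eqs.~\eqref{E:meanx}--\eqref{E:claim} with the Cauchy--Schwarz inequality, we obtain
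\[
\frac L2\le\sum_j2^j\langle\E_\theta x_j\rangle
\le4\int\sum_j2^jH_j\|\psi x_j\|\,d\mu\le4\sqrt{\tfrac43I_0}\,\sqrt5 .
\]
Hence $I_0\ge3L^2/1280\ge L^2/500$. \qed

\section{Results for low-rank correlations}\label{A:lowrank}

\paragraph{Proof of Theorem~\ref{T:lowrank}}
Put $\tau=N^{-1/(2m)}$, so that $\sqrt N\tau^m=1$.

\emph{Lower bound.} Let
\begin{equation}\label{E:w}
\bw=N^{-1}\big(\Id-\bU(\bU^T\bU)^{-1}\bU^T\big)\bbf^{(m)} .
\end{equation}
By (iii), $\bU^T\bU/N$ has a bounded inverse and $\bw\cdot\bbf^{(m)}\ge\Lambda^{-2}$. By (ii), the entries of $N\bw$ and their first $m$ derivatives are then bounded. Since $\bU^T\bw=0$ and $\|\bQ\|_{\rm op}\le CN$,
\[
\bw^T\bQ\bw\le C/N,\qquad \bw^{(m)T}\bQ\bw^{(m)}\le C .
\]
We have $\bw\cdot\bbf^{(a)}\equiv0$ for $1\le a<m$. Repeated differentiation shows that $\bw^{(l)}\cdot\bbf^{(a)}\equiv0$ when $a\ge1$ and $l+a<m$. It also shows that $\bw^{(l)}\cdot\bbf^{(m-l)}=(-1)^l\,\bw\cdot\bbf^{(m)}$ for $l<m$. By the Leibniz rule,
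\[
b=-\sum_{l=0}^{m-1}\binom ml(-1)^l\,\bw\cdot\bbf^{(m)}=(-1)^m\,\bw\cdot\bbf^{(m)} .
\]
Lemma~\ref{L:readout} now gives $R(A)\ge c$ on every arc of length $\tau$, so $J\ge c/\tau^2$. By Theorem~\ref{T:main}(a) and Jensen's inequality, the average of $I_F$ over such an arc is at least $c/\tau^2=cN^{1/m}$.

\emph{Upper bound.} For $1\le a<m$ write $\bbf^{(a)}=\bU\bx$. Conditions (ii) and (iii) give $|\bx|\le C$. Since $\bU\bU^T\preceq\bQ$, it follows that $\|\bbf^{(a)}(\theta)\|_\theta\le C$. In particular $\Imean\le C$ when $m\ge2$.

Choose $j$ with $\tau/2<h_j\le\tau$. Given $T_j=t$, draw $X\sim\mathcal N(\bbf(\theta),\bS_t)$, where
\[
\bS_t=\nu\Big(\Id+\sum_{a=1}^{m-1}\tau^{2a}\,\bbf^{(a)}(t)\bbf^{(a)}(t)^T\Big)
\]
and $\nu>0$ is a constant to be chosen.

Let $|t-\theta|\le\tau$ and $1\le a<m$. By Taylor's theorem, $\tau^a\bbf^{(a)}(t)$ is a combination of $\bbf^{(a)}(\theta),\dots,\bbf^{(m-1)}(\theta)$ with bounded coefficients, plus a remainder of Euclidean norm at most $C\sqrt N\tau^m=C$. So $\|\tau^a\bbf^{(a)}(t)\|_\theta\le C$, and for a small constant $\nu$ we have $\bS_t\preceq\bQ(\theta)/2$.

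Expanding about $t$ instead, $\tau\bbf'(\theta)$ is a combination of the vectors $\tau^a\bbf^{(a)}(t)$, $1\le a<m$, with bounded coefficients, plus a remainder of norm at most $C$. (For $m=1$ only the remainder is present.) Hence $\bbf'(\theta)^T\bS_t^{-1}\bbf'(\theta)\le C/\tau^2$. Adding the information in $T_j$ gives $I_F[X]\le C/\tau^2$, and Lemma~\ref{L:fill} applies. \qed

\paragraph{Proof of Theorem~\ref{T:decoder}}
\emph{The decoder.} Fix $\theta$ and write $\br=\bbf+\xi\bbf'+\br_\perp$, with $\br_\perp$ orthogonal to $\bbf'$. Since $|\bbf'|^2\ge cN$, we have $\E\xi^2\le C$. The covariance of $\br_\perp$ is at most $\Lambda\,\Id$, because the projection removes the term $\epsilon\bbf'\bbf'^T$. Riemann sums of smooth functions have error $O(1/N)$, so
\[
z_n=e^{\ii n\theta}(1+\ii n\xi+e_n),\qquad \E|e_n|^2\le C/N .
\]
Let $e_*=|e_1|+|e_2|$. The event $e_*>1/2$ has probability at most $C/N$, and so contributes at most $C/N$ to the mean squared error. On its complement we use the identity
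\[
(1+2\ii\xi)(1-\ii\xi)^2=1+3\xi^2-2\ii\xi^3 .
\]
It shows that $\hat\xi=-\sqrt[3]{\frac12\operatorname{Im}(z_2\bar z_1^{\,2})}$ satisfies $|\hat\xi^3-\xi^3|\le C(1+|\xi|)^2e_*$. For real $x,y$ we have $|x-y|^3\le4|x^3-y^3|$. Therefore
\[
|\hat\xi-\xi|^2\le C(1+|\xi|)^{4/3}e_*^{2/3}.
\]
Since $|1+\ii\xi|\ge1$, we also have $\arg z_1=\theta+\arctan\xi+O(e_*)$. The error of $\hat\theta=\arg z_1-\arctan\hat\xi$ is thus at most $Ce_*+|\hat\xi-\xi|$. By H\"older's inequality its mean square is at most
\[
C/N+C\big(\E(1+|\xi|)^2\big)^{2/3}\big(\E e_*^2\big)^{1/3}\le CN^{-1/3}.
\]

\emph{Optimality.} Let $\tau=N^{-1/6}$, and let $X$ be an equal mixture of the two Gaussians
$\mathcal N\big(\bbf\pm\tau\bbf',\Id/(2\Lambda)\big)$. For large $N$ its covariance is at most $\bQ/2$. Complete it by Lemma~\ref{L:fill} with $\eta=1/2$. Each of the two Gaussians then has weight $1/4$ in $P_\theta$. By Taylor's theorem, both
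\[
\bbf(\theta-\tau)+\tau\bbf'(\theta-\tau)
\qquad\text{and}\qquad
\bbf(\theta+\tau)-\tau\bbf'(\theta+\tau)
\]
lie within $C\sqrt N\tau^3=C$ of $\bbf(\theta)-\frac12\tau^2\bbf''(\theta)$. Hence $\int\min(p_{\theta-\tau},p_{\theta+\tau})\,d\mu\ge c$. For any estimate, the squared distances to $\theta-\tau$ and $\theta+\tau$ sum to at least $2\tau^2$. The mean squared errors at these two stimuli therefore sum to at least $2c\tau^2$. Averaging over $\theta$ finishes the proof. \qed

\paragraph{The bound in Remark 2}
Fix $\theta_0$ and let $\mathbf u=\bbf'(\theta_0)/N$. Let $\bw$ be the vector~\eqref{E:w} at $\theta_0$, with $m=2$. Consider the bounded statistic
$[\mathbf u\cdot(\br-\bbf(\theta_0))]\,[\bw\cdot(\br-\bbf(\theta_0))]$.
The derivative of its mean at $\theta_0$ is
\[
\mathbf u^T\bQ'\bw=\epsilon(\mathbf u\cdot\bbf')(\bw\cdot\bbf'')+O(1/N)\ge c .
\]
Its first factor is bounded by $CM$, so its variance is at most $CM^2/N$. The Cram\'er--Rao inequality gives the claim.

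\section{Results for spatially decaying correlations}

Let $\zeta$ have density $e^{-|\zeta|/\beta}/(2\beta)$. The variable $\theta+\zeta$ has Fisher information $\beta^{-2}$. Since $\E e^{\ii n\zeta}=(1+\beta^2n^2)^{-1}$, every smooth periodic function $g$ satisfies
\begin{equation}\label{E:laplace}
\E\,(g-\beta^2g'')(\theta+\zeta)=g(\theta).
\end{equation}

\paragraph{Proof of Theorem~\ref{T:spectrum}}
Inner products of functions are taken in $L^2(d\phi/2\pi)$. The span of $f',\dots,f^{(k)}$ has dimension $k$. It therefore contains a unit vector $w$ with $\langle w,Kw\rangle\le\lambda_k$. All norms on this span are equivalent. So for some $1\le m\le k$ we have $|\langle w,f^{(m)}\rangle|\ge c$ and $\max|w^{(m)}|\le C$, with constants depending only on $f$ and $k$.

Apply Lemma~\ref{L:readout} with $w_i(\theta)=w(\theta-\phi_i)/N$. As $N\to\infty$, uniformly in $\theta$,
\[
b\to(-1)^m\langle w,f^{(m)}\rangle,\qquad
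\bw^T\bQ\bw\to\langle w,Kw\rangle,\qquad
\bw^{(m)T}\bQ\bw^{(m)}\to\langle w^{(m)},Kw^{(m)}\rangle\le C .
\]
Take $|A|=\delta/\sqrt{I_0}$ with $\delta\le1$. Whenever $\Imin\le I_0$, Theorem~\ref{T:main} gives $J\le I_0$, and so $R(A)\le\delta$. In the limit along such $N$,
\[
c\le C\delta+\delta\,\big(2m\sqrt{I_0}/\delta\big)^m\sqrt{\lambda_k}.
\]
Choosing $\delta$ to be a small constant yields $\lambda_k\ge c_kI_0^{-m}\ge c_kI_0^{-k}$.

For sharpness, take $\beta=I_0^{-1/2}$ and $\tilde f=f-\beta^2f''$. Let $r_i$ be $\tilde f(\theta+\zeta-\phi_i)$ plus independent standard Gaussian noise. By Eq.~\eqref{E:laplace} the mean is $\bbf$, and by data processing $I_F\le I_0$. The covariance has the form~\eqref{E:kernel}, with $d=1$ and with $K$ the covariance kernel of $\tilde f(\cdot+\zeta)$. This kernel is bounded uniformly for $\beta\le1$. If $w$ is a unit vector orthogonal to $\tilde f',\dots,\tilde f^{(k-1)}$, then
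$|\langle w,\tilde f(\cdot+\zeta)-\tilde f\rangle|\le C_k|\zeta|^k$. So $\langle w,Kw\rangle\le C_k\beta^{2k}$, and the min--max principle gives $\lambda_k\le C_kI_0^{-k}$. \qed

\paragraph{Proof of Theorem~\ref{T:decay}}
Put $\sigma=s\sqrt v$ and $\sigma_i=\sigma(\theta-\phi_i)$. Write $\bQ=\bD+\bK$, where $\bD=\operatorname{diag}d(\theta-\phi_i)$ and $K_{i,j}=\sigma_i\sigma_j\gamma e^{-|\phi_i-\phi_j|/\alpha}$.

\emph{A multiplier estimate.} The Fourier coefficients of $\gamma e^{-|\phi|/\alpha}$ are
\[
\gamma_n=\frac{\gamma\alpha\,\big(1-(-1)^ne^{-\pi/\alpha}\big)}{\pi(1+\alpha^2n^2)} .
\]
They lie between two positive multiples of $(1+n^2)^{-1}$, so $\gamma_{n-l}\le C(1+l^2)\gamma_n$. For $\bx\in\mathbb C^N$,
\[
|\bx|_K^2:=\bx^*\bK\bx=\sum_n\gamma_n\Big|\sum_j\sigma_jx_je^{\ii n\phi_j}\Big|^2 .
\]
Multiplying each $x_j$ by $e^{\ii l\phi_j}$ shifts the index $n$, and so increases $|\bx|_K$ by a factor of at most $C(1+|l|)$.

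Let $g$ be a smooth real periodic function. Let $\mathbf g$ be the vector with entries $g(\theta-\phi_j)$, and let $\bG=\operatorname{diag}\mathbf g$. Summing the Fourier series of $g$ gives the first of the bounds
\begin{equation}\label{E:mult}
|\bG\bx|_K\le C_g|\bx|_K,\qquad \mathbf g\mathbf g^T\preceq C_g\bK .
\end{equation}
The second follows by applying the first to $g/\sigma$ and keeping only the term $n=0$. The constants do not depend on $N$ or $\theta$.

Let $\bG_1$ and $\bG_2$ correspond to $\sigma'/\sigma$ and $\sigma''/\sigma$. Then
\[
\bK'=\bG_1\bK+\bK\bG_1,\qquad \bK''=\bG_2\bK+2\bG_1\bK\bG_1+\bK\bG_2 .
\]
By Eq.~\eqref{E:mult} and the Cauchy--Schwarz inequality, each of $\pm\bK'$, $\pm\bK''$, $\bbf'\bbf'^T$ and $\bbf''\bbf''^T$ is at most $C\bK$. In particular $\Imean\le C$. Since $d$ is smooth and positive, we also have $\pm\bQ''\preceq C\bQ$.

\emph{Part (b).} Define
\[
\tilde\bbf=\bbf-\beta^2\bbf'',\qquad
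\tilde\bQ=\bQ-\beta^2\bQ''-2\beta^2\bbf'\bbf'^T-\beta^4\bbf''\bbf''^T .
\]
For a small $\beta$ independent of $N$, the bounds above give $\tilde\bQ\succeq\bQ/2$. Expanding both sides shows that
\[
\tilde\bQ+\tilde\bbf\tilde\bbf^T=(1-\beta^2\partial_\theta^2)(\bQ+\bbf\bbf^T).
\]
Given $\zeta$, draw $\br\sim\mathcal N\big(\tilde\bbf(\theta+\zeta),\tilde\bQ(\theta+\zeta)\big)$. By Eq.~\eqref{E:laplace}, $\E\br=\bbf$ and $\E\br\br^T=\bQ+\bbf\bbf^T$. By data processing, $I_F\le\beta^{-2}$.

\emph{Part (a).} Let $\mathbf E=\bD^{-1/2}\bK\bD^{-1/2}$ and $\bW=(\Id+\mathbf E)^{-1}$. Splitting the Fourier series of the exponential at $|n|=\sqrt N$ writes $\mathbf E$ as a sum of two positive semidefinite matrices. One has rank $O(\sqrt N)$ and the other has trace $O(\sqrt N)$. By Weyl's inequalities, $\Tr(\Id-\bW)=O(\sqrt N)$. Hence both $\Id-\bW$ and $\Id-\bW^{1/2}$ have Frobenius norm $O(N^{1/4})$. Now
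\[
\sqrt{2\Icov}=\big\|\bW^{1/2}\big(\bD^{-1}\bD'+\bD^{-1/2}\bK'\bD^{-1/2}\big)\bW^{1/2}\big\|_{\rm Fr}.
\]
The term containing $\bK'$ lies between $-C(\Id-\bW)$ and $C(\Id-\bW)$, so its Frobenius norm is $O(N^{1/4})$. The matrix $\bD^{-1}\bD'$ is bounded, so removing the factors $\bW^{1/2}$ from the other term changes it by $O(N^{1/4})$ in that norm. Therefore
$\sqrt{2\Icov}=\|\bD^{-1}\bD'\|_{\rm Fr}+O(N^{1/4})$. The stated limit follows from convergence of Riemann sums. \qed

\end{document}
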